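# A Direct Proof of Convergence for Successive Approximation Methods with Parameter Target Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy's convergence theorem for successive approximation methods concerns iterates that remain in a ball on which a calmness condition and a residual bound hold. It gives a convergence rate and, for appropriate parameter sequences, convergence to a point that is stationary if the method is valid. The original proof passes through a theorem on generic inclusion solving and a proposition that converts calmness into nonsingularity over restricted target sets. We prove the theorem from the definitions, with one substitution and one induction. The resulting bound is half the original one and can hold with equality. Our statement makes explicit a shrinking of neighborhoods performed in the original proof, and an example shows that this cannot be omitted. We also give a condensed proof of the generic theorem and, under Levy's hypotheses, a direct proof of convergence for the primal augmented Lagrangian method.

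*Key words:* constrained optimization; successive approximation; calmness; convergence analysis; augmented Lagrangian methods

*MSC subject classification:* Primary: 49M30; secondary: 65K05, 90C31

## 1. Introduction.

Our setting is the problem

$$\min f_0(x)\quad\text{over } x\in X, \tag{1}$$

where $X$ is a subset of a normed linear space $\mathscr X$ and $f_0:\mathscr X\to\mathbb R$ is $\mathscr C^1$. For a point $x$ and a linear mapping $h:\mathscr X\to\mathscr X^*$, let $q_{h,x}$ be a quadratic model of $f_0$ with $q_{h,x}(x)=f_0(x)$ and $\nabla q_{h,x}(x')=\nabla f_0(x)+h[x'-x]$. The constraints are represented by functions $n_{\mu,x}:\mathscr X\to\mathbb R\cup\{\infty\}$, such as penalties or barriers.

**Successive approximation methods.** From an iterate $x_k$ and a parameter $u_k=(\mu_k,h_k)$, obtain $x_{k+1}$ as a solution of

$$\min\ q_{h_k,x_k}(x')+n_{\mu_k,x_k}(x')\quad\text{over } x'\in\mathscr X. \tag{2}$$

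We use only the first-order necessary condition for (2). Accordingly, a sequence *conforms* to the method if

$$x_{k+1}\in S(u_k,x_k),\qquad\text{where } S(u,x):=\{x' : -\nabla q_{h,x}(x')\in\partial n_{\mu,x}(x')\}. \tag{3}$$

The aim is to reach a point $\bar x$ satisfying the stationarity condition for (1),

$$-\nabla f_0(\bar x)\in N_X(\bar x). \tag{4}$$

In Levy [4], the parameters are required only to approach a *target set* $\bar U$. The method is *valid at $\bar x$ for $\bar U$* if (4) holds whenever it generates iterates $x_k\to\bar x$ from parameters with $d(u_k,\bar U)\to0$.

The main convergence theorem for these methods is Levy [4, Theorem 2.2]. Its proof has three stages:

1. A theorem for a generic inclusion solving algorithm is proved by combining two coupled estimates and absorbing an error term [4, Theorem 2.1].
2. Calmness is shown to be equivalent to a nonsingularity condition over a restricted target set that varies with the iterates [4, Proposition 2.1].
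3. The method is embedded in the generic algorithm, and the restricted target set is identified with $\bar U$.

In §2 we show that this route can be bypassed. The calmness hypothesis concerns a set-valued mapping that, for given $u=(\mu,h)$ and $x$, is empty except possibly at the single value

$$R(h,x):=\nabla f_0(\bar x)-\nabla f_0(x)-h[\bar x-x] \tag{5}$$

of its perturbation argument. This *residual* does not involve the next iterate. Substituting it into the calmness inequality therefore bounds the new error by the old one, with nothing to absorb, and saves a factor of 2. In §3 we prove the generic theorem for completeness. That proof is Levy's elimination in condensed form, and we claim no new idea for it. In §4 we prove the principal application [4, Corollary 4.1] directly.

The framework and the residual (5) are from Levy [4], which extends the single-target theory of Levy [3]. The tools we use are classical. Applying a regularity estimate to a linearization residual is the usual way to analyze Newton's method, and it appears in that special case in [4, §2.3.1]. For generalized equations, the closest arguments we know are those of Cibulka et al. [1, §6], under strong metric subregularity, and Cunis and Kolmanovsky [2], under strong regularity and with disturbances. Comparison with a scalar majorizing sequence can be found in Ortega and Rheinboldt [5], and perturbed contractions like the one in §4 in Polyak [6]. Our contribution is the observation that these elementary steps suffice under the hypotheses of [4], with better constants. We know of no published proof of [4, Theorem 2.2] other than the original, and no result of [4] is used in our proofs.

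## 2. Convergence rate.

The mechanism is visible in the unconstrained problem on $\mathbb R$ with

$$f_0(x):=\tfrac12x^2+\tfrac14x^4,\qquad \bar x:=0,\qquad n_{\mu,x}:\equiv0,\qquad h:=1. \tag{6}$$

Here the solution of (2) is $x'=-x^3$, and the residual is also $R(1,x)=-x^3$. A bound on the residual is thus already a bound on the next error. In general, calmness provides the link between the two.

### 2.1. Convergence rate for successive approximation methods.

We first recall the terminology of [4]. Fix a point $\bar x$, the closed ball $B$ of radius $\epsilon_x\ge0$ about it, a parameter set $U$, and a nonempty target set $\bar U\subseteq U$. For a sequence $\{x_k\}$, write

$$e_k:=\|x_k-\bar x\|.$$

A *convergence function* is nondecreasing on $\mathbb R^+$ and vanishes at zero. Functions $\phi_{(u,u')}$, indexed by $U\times U$, are *bivariate convergence functions with sublinearity constant* $\alpha\in(0,\infty)$ if

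$$\phi_{(u,u')}(r,r')\le\psi_{(u,u')}(r)+\alpha r'\qquad\text{for all } r,r'\ge0 \tag{7}$$

for some convergence functions $\psi_{(u,u')}$. Superscripts, as in $\phi^2$ and $\psi^2$, label corresponding families. A sequence $\{u_k\}\subseteq U$ is *target set appropriate for* $(\psi,r_0)$ if the scalars

$$r_{k+1}:=\inf_{\bar u\in\bar U}\psi_{(u_k,\bar u)}(r_k) \tag{8}$$

converge to zero.

In this section, $U=M\times H$ and $\bar U=\bar M\times\{\bar h\}$. For $u=(\mu,h)$, put

$$X_{(u,u')}(x,y):=\begin{cases}S(u,x)&\text{if } y=R(h,x),\\ \varnothing&\text{otherwise.}\end{cases} \tag{9}$$

This family has *$\phi^2$-calm selections*, with radii $\epsilon_x$ and $\epsilon_y$, if

$$\|x'-\bar x\|\le\phi^2_{(u,\bar u)}(\|x-\bar x\|,\|y\|) \tag{10}$$

whenever $u\in U$, $\bar u\in\bar U$, $x\in B$, $\|y\|\le\epsilon_y$, and $x'\in X_{(u,\bar u)}(x,y)\cap B$. As in [4, Proposition 2.1], one ball serves for both $x$ and $x'$.

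**Theorem 2.1 (Convergence of Successive Approximation Methods).** *Assume the following:*

- *(Calmness) The family (9) has $\phi^2$-calm selections, where $\phi^2$ has sublinearity constant $\alpha$.*
- *(Residual bound) There are convergence functions $\psi^q_{(h,h')}$ with $\|R(h,x)\|\le\psi^q_{(h,\bar h)}(\|x-\bar x\|)$ for all $(h,x)\in H\times B$.*
- *(Localization) $H$ and $B$ are small enough that $\|R(h,x)\|\le\epsilon_y$ on $H\times B$.*

*Set $\chi_{(u,u')}:=\psi^2_{(u,u')}+\alpha\psi^q_{(h,h')}$. Then every sequence $\{x_k\}\subseteq B$ conforming to the method for parameters $\{u_k\}\subseteq U$ satisfies*

$$e_{k+1}\le\inf_{\bar u\in\bar U}\chi_{(u_k,\bar u)}(e_k). \tag{11}$$

*If $\{u_k\}$ is target set appropriate for $(t\chi,e_0)$ for some $t\ge1$, then $x_k\to\bar x$. If, in addition, $d(u_k,\bar U)\to0$ and the method is valid at $\bar x$ for $\bar U$, then $\bar x$ satisfies (4).*

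**Proof.** Let $y_k:=R(h_k,x_k)$ and $\bar u\in\bar U$. Then $\|y_k\|\le\epsilon_y$ and $x_{k+1}\in X_{(u_k,\bar u)}(x_k,y_k)\cap B$. So (10), (7), and the residual bound give, in turn,

$$e_{k+1}\le\phi^2_{(u_k,\bar u)}(e_k,\|y_k\|)\le\psi^2_{(u_k,\bar u)}(e_k)+\alpha\|y_k\|\le\chi_{(u_k,\bar u)}(e_k).$$

This proves (11). Now let $\{r_k\}$ be the sequence (8) for $t\chi$, with $r_0=e_0$. Since $\chi$ is nonnegative and nondecreasing, $e_k\le r_k$ implies

$$e_{k+1}\le\inf_{\bar u\in\bar U}\chi_{(u_k,\bar u)}(e_k)\le\inf_{\bar u\in\bar U}t\chi_{(u_k,\bar u)}(r_k)=r_{k+1}. \tag{12}$$

By induction, $e_k\le r_k\to0$. The last assertion now holds by the definition of validity. ∎

**Remarks.** The function $\psi=2\alpha\psi^q+2\psi^2$ of Levy [4, Theorem 2.2] is $2\chi$. That theorem therefore follows by taking $t=2$, and (11) halves its rate bound. The choice $t=1$ also weakens its requirement on the parameters.

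Localization is not listed in the statement in [4], but the proof there imposes exactly this condition by shrinking $H$ and $\epsilon_x$. When $\epsilon_y>0$ and $\bar h$ is a bounded operator, such a shrinking is always available. Indeed, for $\|h-\bar h\|\le1$,

$$\|R(h,x)\|\le\|\nabla f_0(x)-\nabla f_0(\bar x)\|+(\|\bar h\|+1)\|x-\bar x\|,$$

and the right side tends to zero as $x\to\bar x$. The calmness condition and the residual bound persist on the smaller sets. Our proof needs localization only at the pairs $(h_k,x_k)$, and §2.2 shows that the theorem is false if it is dropped altogether.

### 2.2. Example: sharpness and localization.

Return to (6), with $B=[-1,1]$, $H=\{\bar h\}=\{1\}$, a singleton $M=\bar M$, and $\psi^q(r)=r^3$. The method is valid, because $f_0'(x_k)=-h_k(x_{k+1}-x_k)\to0$ whenever the iterates converge and $h_k\to1$.

*The bound (11) can be attained.* Take $\epsilon_y=1$, $\phi^2(r,r')=r'$, $\psi^2=0$, and $\alpha=1$. All three assumptions hold, $\chi(r)=r^3$, and (11) is an equality at every step. The parameters are appropriate for $(\chi,e_0)$ precisely when $e_0<1$, which is precisely when the iterates converge. Appropriateness for $(2\chi,e_0)$ requires $e_0<1/\sqrt2$.

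*Localization cannot be omitted.* Take instead $\epsilon_y=\alpha=1/8$ and

$$\phi^2(r,r')=\psi^2(r)=\min\{r^3,1/8\}.$$

Calmness holds, since (10) is tested only when $|x|^3\le1/8$. We have $2\chi(1)=1/2$, and $2\chi(r)=\frac94r^3\le\frac9{16}r$ on $[0,1/2]$. The parameters are therefore appropriate for $(2\chi,1)$, and every hypothesis other than localization is met. Yet $x_0=1$ generates $x_k=(-1)^k$, which stays in $B$ and does not converge.

## 3. Convergence rate for the generic algorithm.

The generic algorithm of Levy [3, 4] chooses $x_{k+1}\in G(u_k,x_k)$, where

$$G(u,x):=\{x' : a(u,x,x')\in A(u,x,x')\}$$

for a single-valued mapping $a$ and a set-valued mapping $A$. The sets $\bar U\subseteq U$ need no longer be products. The residual is replaced by a mapping $\sigma$, with values in a normed space, that may depend on the next iterate.

**Theorem 3.1 (Levy [4, Theorem 2.1]).** *Let $\phi^1$ and $\phi^2$ be families of bivariate convergence functions with sublinearity constants $1/(2\alpha)$ and $\alpha$, respectively. Assume that for all $u\in U$, $\bar u\in\bar U$, $x\in B$, and $x'\in G(u,x)\cap B$, the number $s:=\|\sigma(u,\bar u,x,x',\bar x)\|$ satisfies:*

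- *(Approximation) $s\le\phi^1_{(u,\bar u)}(\|x-\bar x\|,\|x'-\bar x\|)$.*
- *(Nonsingularity) $\|x'-\bar x\|\le\phi^2_{(u,\bar u)}(\|x-\bar x\|,s)$.*

*Set $\psi:=2\alpha\psi^1+2\psi^2$. Then every sequence $\{x_k\}\subseteq B$ generated with $\{u_k\}\subseteq U$ satisfies*

$$e_{k+1}\le\inf_{\bar u\in\bar U}\psi_{(u_k,\bar u)}(e_k).$$

*If $\{u_k\}$ is target set appropriate for $(\psi,e_0)$, then $x_k\to\bar x$.*

**Proof.** Fix $k$ and $\bar u$, take $(u,x,x')=(u_k,x_k,x_{k+1})$, and suppress the subscript $(u_k,\bar u)$. By (7), the two assumptions give

$$e_{k+1}=2e_{k+1}-e_{k+1}\le2\big(\psi^2(e_k)+\alpha s\big)-2\alpha\big(s-\psi^1(e_k)\big)=\psi(e_k).$$

Take the infimum over $\bar u$. Convergence follows from the induction (12), with $\psi$ in place of $\chi$ and $t=1$. ∎

**Remark.** In this theorem the factor 2 cannot be reduced. On $\mathbb R$, take $\bar x=0$, $G(u,x)=\{x/2\}$, $\sigma=x'$, $\alpha=1$, $\phi^1(r,r')=r/4+r'/2$, and $\phi^2(r,r')=r'$. Then $\psi(r)=r/2$, and the bound is an equality. The factor is the price of allowing $\sigma$ to depend on $x'$, a freedom that successive approximation methods do not use.

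## 4. Convergence rate for the primal augmented Lagrangian method.

Let $X=\{x\in\mathbb R^n: f_i(x)=0,\ i=1,\dots,m\}$, with $f_0,\dots,f_m$ of class $\mathscr C^2$. For $\mu=(\lambda,\eta)\in\mathbb R^m\times\mathbb R^+$, put

$$p_\mu:=\sum_{i=1}^m\lambda^if_i+\eta\sum_{i=1}^mf_i^2,$$

where the $\lambda^i$ are the components of $\lambda$. The primal augmented Lagrangian method of [4] takes $n_{\mu,x}$ to be the second-order Taylor polynomial of $p_\mu$ at $x$. Condition (3) then reads

$$\big(h_k+\nabla^2p_{\mu_k}(x_k)\big)[x_{k+1}-x_k]=-\nabla f_0(x_k)-\nabla p_{\mu_k}(x_k). \tag{13}$$

Set $\bar h:=\nabla^2f_0(\bar x)$ and $c:=\sum_{i=1}^m\|\nabla f_i(\bar x)\|$. As in [4, §4], let $\epsilon,a,b\ge0$ be Taylor constants such that, for all $x\in B$ and all $\mu$,

$$\begin{aligned}\|R(\bar h,x)\|&\le\epsilon\|x-\bar x\|^2,\\ \|\nabla p_\mu(\bar x)-\nabla p_\mu(x)-\nabla^2p_\mu(x)[\bar x-x]\|&\le(a\|\lambda\|+b\eta)\|x-\bar x\|^2.\end{aligned} \tag{14}$$

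Such constants exist, for instance, when the data are $\mathscr C^3$.

**Theorem 4.1 (Convergence of the Primal Augmented Lagrangian Method).** *Let $\{x_k\}\subseteq B$ satisfy (13), and assume (14) and the following:*

- *$\bar x\in X$ has a Lagrange multiplier $\bar\lambda$, that is, $\nabla f_0(\bar x)+\sum_i\bar\lambda^i\nabla f_i(\bar x)=0$.*
- *Each matrix $W_k:=h_k+\nabla^2p_{\mu_k}(x_k)$ is invertible, with $\|W_k^{-1}\|\le\alpha$.*

*Then $\bar x$ satisfies (4), and*

$$e_{k+1}\le\alpha(\epsilon+a\|\lambda_k\|+b\eta_k)e_k^2+\alpha\|h_k-\bar h\|e_k+\alpha c\|\lambda_k-\bar\lambda\|. \tag{15}$$

*Moreover, $x_k\to\bar x$ if $\lambda_k\to\bar\lambda$ and there are $\rho\ge e_0$ and $\theta\in[0,1)$ such that, for all $k$,*

$$\alpha(\epsilon+a\|\lambda_k\|+b\eta_k)\rho+\alpha\|h_k-\bar h\|\le\theta,\qquad \alpha c\|\lambda_k-\bar\lambda\|\le(1-\theta)\rho. \tag{16}$$

**Proof.** For $x\in X$, we have

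$$0=\sum_i\bar\lambda^if_i(x)=-\nabla f_0(\bar x)[x-\bar x]+o(\|x-\bar x\|).$$

Thus $-\nabla f_0(\bar x)$ is a regular normal to $X$ at $\bar x$ (Rockafellar and Wets [7, Definition 6.3]), which gives (4).

Since $\bar x\in X$, we also have $\nabla f_0(\bar x)+\nabla p_{\mu_k}(\bar x)=\sum_i(\lambda_k^i-\bar\lambda^i)\nabla f_i(\bar x)$. As in [4, §4], we can therefore rewrite (13) as

$$\begin{aligned}W_k[x_{k+1}-\bar x]={}&R(\bar h,x_k)+(h_k-\bar h)[x_k-\bar x]\\&+\nabla p_{\mu_k}(\bar x)-\nabla p_{\mu_k}(x_k)-\nabla^2p_{\mu_k}(x_k)[\bar x-x_k]\\&-\sum_i(\lambda_k^i-\bar\lambda^i)\nabla f_i(\bar x).\end{aligned}$$

Applying $W_k^{-1}$ and using (14) yields (15).

If $e_k\le\rho$, then (15) and (16) give

$$e_{k+1}\le\theta e_k+\alpha c\|\lambda_k-\bar\lambda\|\le\rho.$$

By induction, these inequalities hold for all $k$. Hence $L:=\limsup_k e_k$ is finite and satisfies $L\le\theta L$, so $L=0$. ∎

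**Corollary 4.1.** *Under the assumptions leading to (15), suppose that $\lambda_k\to\bar\lambda$ and that, for all $k$,*

$$\|h_k-\bar h\|\le\delta_1<\frac1{2\alpha},\qquad\|\lambda_k\|\le\delta_2,\qquad\eta_k\le\delta_3.$$

*With $D:=\epsilon+a\delta_2+b\delta_3$, suppose also that, for all $k$,*

$$\|\lambda_k-\bar\lambda\|<\frac{(1-2\alpha\delta_1)^2}{16\alpha^2cD},\qquad e_0\le\frac{1-2\alpha\delta_1}{4\alpha D},$$

*where a fraction with zero denominator is read as $+\infty$. Then $x_k\to\bar x$.*

**Proof.** We verify (16) with $\theta=1/2$. If $D>0$, take $\rho=(1-2\alpha\delta_1)/(4\alpha D)$. The two left sides in (16) are then at most $(1+2\alpha\delta_1)/4<1/2$ and $(1-2\alpha\delta_1)\rho/4\le\rho/2$, respectively. If $D=0$, any sufficiently large $\rho$ works. ∎

**Remark.** The conditions in Corollary 4.1 are those of Levy [4, (51)], and the right side of (15) is half the bound stated there. We therefore recover [4, Corollary 4.1], without using its assumption $d(u_k,\bar U)\to0$. The closing upper-limit argument in Theorem 4.1 replaces [4, Lemma 4.1], which tracks the moving fixed points of a sequence of quadratics. Stationarity comes straight from the multiplier, so the outer-limit theory of validity in [4, §3] is not needed either.
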